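\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\mO}{\mathbf{O}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
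\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\teacher}{\mathbf{w}^{\star}}

\title{Task Similarity, Overparameterization, and Catastrophic Forgetting ---\\ A Short Proof from a $2\times2$ Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on two tasks in turn may forget the first one. \citet{goldfarb2024joint} determined the worst-case expected forgetting of linear regression when the second task is obtained from the first by a random orthogonal map of a random subspace. Their proof expands the forgetting into monomials in the entries of two Haar matrices and integrates dozens of them. We give a short elementary proof of the same theorem, including its exact finite-dimensional form. Symmetry alone shows that, whatever the rank of the data, the forgetting is determined by six moments of a $2\times2$ block of the transformation. These moments follow from those of the chi-square distribution.
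\end{abstract}

\section{Introduction}

In continual learning, fitting a new task can undo what was learned on an old one. Linear regression is a convenient setting for studying this \emph{catastrophic forgetting}, because training to convergence amounts to an orthogonal projection. \citet{evron2022catastrophic} used this to relate forgetting to the principal angles between tasks, and \citet{goldfarb2023analysis} showed that overparameterization reduces forgetting when the tasks differ by a uniformly random orthogonal map. More recent work treats regularization \citep{karpel2026optimal} and long random task sequences \citep{schliserman2026near}.

\citet{goldfarb2024joint} brought task similarity and overparameterization into one model, in which only $m$ of the $p$ dimensions are transformed and the data have rank $d$. Their main theorem (Theorem~3 there) gives the worst-case expected forgetting for all $p\ge4$, $m\ge2$ and $d$. It shows that intermediate similarity is the most harmful when $d\ll p$, whereas forgetting grows linearly in $m$ when $d=p$. The proof, which is the only one we know of, fills three appendices. It rests on the recursion of \citet{gorin2002integrals} for integrals over the orthogonal group, applied to monomials of degree up to eight in up to four orthonormal vectors.

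We prove the theorem without those integrals. The idea is to express everything through the first two leading principal minors of the transformation. These minors involve only two orthonormal vectors. Replacing the two vectors by independent Gaussian vectors merely multiplies the minors by independent chi-square factors, and in the Gaussian picture the transformed and the untouched coordinates are independent.

In summary, we make the following contributions.
\begin{itemize}
\item We show that, for any random orthogonal transformation whose law does not depend on the choice of orthonormal basis, the worst-case expected forgetting at every rank is determined by six moments of these two minors.
\item We compute the six moments for the model of \citet{goldfarb2024joint}. This proves their theorem over its whole parameter range and puts their exact expression in a compact form.
\end{itemize}

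\section{Analysis}
\label{sec:analysis}

The model, the learning scheme and the notion of forgetting are those of \citet{goldfarb2024joint}.

\subsection{Data Model}

The first task is $(\X,\y)$, with an arbitrary $\X\in\R^{n\times p}$ and labels $\y\in\R^n$. The second task is $(\X\mO,\y)$, where
\begin{equation}
\label{eq:model}
\mO=\Q_p\,\diag(\Q_m,\I_{p-m})\,\Q_p^\top
\end{equation}
and $\Q_p\in O(p)$, $\Q_m\in O(m)$ are independent Haar matrices. We call a random matrix $\mO\in O(p)$ \emph{invariant} if $\U^\top\mO\U$ has the law of $\mO$ for every fixed $\U\in O(p)$. The matrix in Eq.~\eqref{eq:model} is invariant, since $\U^\top\Q_p$ is again Haar.

\begin{assumption}[Realizability]
The labels are $\y=\X\teacher$ for some $\teacher\in\R^p$.
\end{assumption}

\subsection{The Learning Scheme and its Forgetting}

The learner starts at zero and runs (S)GD to convergence on the squared loss of each task in turn. With a small enough step size, each run ends at the solution of the current task that is closest to its starting point \citep{gunasekar2018characterizing}. The iterates under study are therefore
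\begin{equation}
\label{eq:iterates}
\w_1=\X^+\y=\X^+\X\teacher,\qquad
\w_2=\w_1+(\X\mO)^+(\y-\X\mO\w_1),
\end{equation}
where $^+$ denotes the pseudoinverse.

\begin{definition}[Forgetting]
The forgetting is the increase in the first task's loss from $\w_1$ to $\w_2$. As $\X\w_1=\y$, it equals
$F(\mO;\X,\teacher)\triangleq\|\X\w_2-\y\|^2$.
\end{definition}

\subsection{Key Result: The Worst-Case Forgetting in Closed Form}

\begin{theorem}[\citealp{goldfarb2024joint}]
\label{thm:main}
Let $p\ge4$, $1\le d\le p$ and $2\le m\le p$. Put $k\triangleq p-m$, $q\triangleq p-d$, $\alpha\triangleq m/p$ and $\beta\triangleq q/p$. For any $\teacher\neq\mathbf 0$, let
\[
\Phi\triangleq\max_{\X}\frac{\E_{\mO}F(\mO;\X,\teacher)}{\|\X\|_2^2\,\|\X^+\X\teacher\|^2},
\]
where $\X$ ranges over the $n\times p$ matrices of rank $d\le n$ for which the denominator is nonzero. Then
\begin{equation}
\label{eq:exact}
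\Phi=2\alpha-3q\,s_2+\frac{2q}{3}\Big((d+2)s_3-(d-1)t_3\Big)
+\frac q3\Big((d+2)(q+2)s_4-(d-1)(q-1)t_4\Big),
\end{equation}
with coefficients that do not depend on $d$:
\begin{align*}
s_2&=\frac1p\left(1-\frac{k(k+1)}{(p-1)(p+2)}\right),\\
s_3&=\frac{k}{p(p+2)}\left(1-\frac{(k+1)(k+2)}{(p-1)(p+4)}\right),
\qquad
t_3=\frac{k}{p(p-1)}\left(1-\frac{k^2-1}{(p-2)(p+2)}\right),\\
s_4&=\frac1{p(p+2)}\left(1-\frac{2k(k+1)}{(p-1)(p+4)}+\frac{k(k+1)(k+2)(k+3)}{(p-1)(p+1)(p+4)(p+6)}\right),\\
t_4&=\frac1{p(p-1)}\left(1-\frac{2k(k+1)}{(p-2)(p+2)}+\frac{k^2(k^2-1)}{(p-3)(p-2)(p+1)(p+2)}\right).
\end{align*}
Consequently, uniformly in $m$ and $d$,
\begin{equation}
\label{eq:asymptotic}
\begin{split}
\Phi=\alpha\Big(2&+\beta\,(\alpha^3-6\alpha^2+11\alpha-8)+\beta^2(-5\alpha^3+22\alpha^2-30\alpha+12)\\
&+\beta^3(5\alpha^3-18\alpha^2+20\alpha-6)\Big)+\bigO(1/p).
\end{split}
\end{equation}
\end{theorem}

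Appendix~\ref{app:proof} contains the complete proof. The original paper writes the exact value in expanded form, and Appendix~\ref{app:match} converts Eq.~\eqref{eq:exact} to that form.

\paragraph{Proof sketch.}
Let $\A$ be the upper-left $d\times d$ block of $\mO$ and let $\N=\I-\A^\top\A$. Then $d\,\Phi=\E\|\A^\top(\I-\A)\|_F^2$, whose only terms of degree above two are $\tr(\A\N)$ and $\tr(\N^2)$. One polarization identity splits each of these into a part that involves the first column of $\mO$ and a determinant-like part that involves the first two columns. The former gives $s_3$ or $s_4$, and the latter gives $t_3$ or $t_4$. All of them are expectations of simple polynomials in the first two leading principal minors of $\mO$ (Lemma~\ref{lem:traces}), which we evaluate with Gaussian vectors (Lemma~\ref{lem:moments}).

\subsubsection{Extremal Cases}

The identity $d\,\Phi=\E\|\A^\top(\I-\A)\|_F^2$ explains the two extremes of overparameterization directly.

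\paragraph{Rank-one data ($d=1$).}
Here $\A$ is a scalar $a$ and $\Phi=\E[a^2(1-a)^2]$. By Eq.~\eqref{eq:six} below, $a$ has mean $1-\alpha$ and variance $\bigO(1/p)$. This gives the limit $\alpha^2(1-\alpha)^2$, which peaks at intermediate similarity.

\paragraph{Full-rank data ($d=p$).}
Here $\A=\mO$ is orthogonal, so $\Phi=\frac1p\E\|\I-\mO\|_F^2=2\alpha$ exactly.

\section{Discussion}

\paragraph{Comparison to \citet{goldfarb2024joint}.}
The theorem is theirs, and so is our first step, which identifies the worst-case data and passes to a basis adapted to its row space. They then compute the second moments of a diagonal and an off-diagonal entry of $\A^\top(\I-\A)$ by expanding in the entries of $\Q_p$ and $\Q_m$. We first use only the orthogonality and the invariance of $\mO$, and turn to Eq.~\eqref{eq:model} once the problem has shrunk to a $2\times2$ block. Integrals over three or four orthonormal vectors never have to be evaluated, and none of their lemmas is used.

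\paragraph{Comparison to Weingarten calculus.}
General formulas are available for moments of Haar orthogonal matrices \citep{collins2006integration} and of invariant symmetric matrices \citep{collins2012invariant}. The forgetting has degree eight in $\Q_p$, so a direct application of the former leads to a double sum over the $105$ pairings of eight indices, weighted by Weingarten functions and followed by an average over $\Q_m$. Our argument needs neither these functions nor an enumeration of pairings.

\paragraph{Origins of the tools.}
The ingredients are classical. Evaluating group integrals from invariance and orthogonality relations is the method of \citet{aubert2003invariant} and \citet{braun2006invariant}. Trading a uniform unit vector for a Gaussian one is a standard device \citep{folland2001integrate}, and its version for several vectors goes back to \citet{bartlett1933theory}. Its use on products of leading principal minors is familiar from the theory of zonal polynomials \citep{muirhead1982aspects,wang2024integral}. Our polarization identity is the splitting into the two zonal polynomials of degree two, written out by hand. What we add is the observation that these tools reduce the forgetting to six easily computed numbers.

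\subsection{Limitations and Future Work}

Like the original theorem, our analysis concerns two tasks and a linear model. It uses invariance under the full orthogonal group, so it does not apply to random permutations of the features. It does apply to other invariant transformations, such as rotations by a prescribed angle in random planes, for which only the six moments must be recomputed. Longer task sequences lead to polynomials of higher degree, and we do not know whether they admit an equally short treatment.

\begin{thebibliography}{99}

\bibitem[Aubert and Lam(2003)]{aubert2003invariant}
S.~Aubert and C.~S. Lam. Invariant integration over the unitary group. arXiv:math-ph/0307012, 2003.

\bibitem[Bartlett(1933)]{bartlett1933theory}
M.~S. Bartlett. On the theory of statistical regression. \emph{Proceedings of the Royal Society of Edinburgh}, 53:260--283, 1933.

\bibitem[Braun(2006)]{braun2006invariant}
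D.~Braun. Invariant integration over the orthogonal group. arXiv:math-ph/0607064, 2006.

\bibitem[Collins et~al.(2012)]{collins2012invariant}
B.~Collins, S.~Matsumoto, and N.~Saad. Integration of invariant matrices and application to statistics. arXiv:1205.0956, 2012.

\bibitem[Collins and \'Sniady(2006)]{collins2006integration}
B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Communications in Mathematical Physics}, 264:773--795, 2006.

\bibitem[Evron et~al.(2022)]{evron2022catastrophic}
I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, and D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? In \emph{COLT}, pages 4028--4079, 2022.

\bibitem[Folland(2001)]{folland2001integrate}
G.~B. Folland. How to integrate a polynomial over a sphere. \emph{American Mathematical Monthly}, 108:446--448, 2001.

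\bibitem[Goldfarb et~al.(2024)]{goldfarb2024joint}
D.~Goldfarb, I.~Evron, N.~Weinberger, D.~Soudry, and P.~Hand. The joint effect of task similarity and overparameterization on catastrophic forgetting --- an analytical model. In \emph{ICLR}, 2024. arXiv:2401.12617.

\bibitem[Goldfarb and Hand(2023)]{goldfarb2023analysis}
D.~Goldfarb and P.~Hand. Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. In \emph{AISTATS}, 2023.

\bibitem[Gorin(2002)]{gorin2002integrals}
T.~Gorin. Integrals of monomials over the orthogonal group. \emph{Journal of Mathematical Physics}, 43:3342--3351, 2002.

\bibitem[Gunasekar et~al.(2018)]{gunasekar2018characterizing}
S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.

\bibitem[Karpel et~al.(2026)]{karpel2026optimal}
G.~Karpel, E.~Moroshko, R.~Levinstein, R.~Meir, D.~Soudry, and I.~Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.

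\bibitem[Muirhead(1982)]{muirhead1982aspects}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Schliserman and Koren(2026)]{schliserman2026near}
M.~Schliserman and T.~Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

\bibitem[Wang(2024)]{wang2024integral}
H.~Wang. Integral formulas and arithmetic properties of zonal polynomials. arXiv:2410.13558, 2024.

\end{thebibliography}

\appendix

\section{Proofs for the Analytic Results (Section~\ref{sec:analysis})}
\label{app:proof}

Let $\A$ and $\B$ be the upper-left $d\times d$ and $2\times2$ blocks of $\mO$, and set
\[
\N\triangleq\I_d-\A^\top\A,\qquad a\triangleq O_{11},\qquad \Delta\triangleq\det\B .
\]
We write $[x]_j\triangleq x(x+2)\cdots(x+2j-2)$, with $[x]_0=1$, so that $[\ell]_j$ is the $j$th moment of $\chi^2_\ell$. A standard Gaussian vector in $\R^\ell$ is the product of its length and an independent uniform unit vector $\vu$. Comparing moments of the first $r$ coordinates gives
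\begin{equation}
\label{eq:sphere}
\E\,(u_1^2+\dots+u_r^2)^j=[r]_j/[\ell]_j .
\end{equation}

\paragraph{Proof outline.}
We first deduce the theorem from two lemmas. Lemma~\ref{lem:traces} expresses three traces through $\B$, and Lemma~\ref{lem:moments} evaluates the resulting expectations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The worst case.}
Let $\mP=\X^+\X$ be the projection onto the row space of $\X$. Since $(\X\mO)^+=\mO^\top\X^+$, $\y=\X\w_1$, $\X=\X\mP$ and $\w_1=\mP\w_1$, Eq.~\eqref{eq:iterates} gives
\[
F=\|\X\,\mP\mO^\top\mP(\I-\mO)\mP\w_1\|^2\le\|\X\|_2^2\,\|\mP\mO^\top\mP(\I-\mO)\mP\w_1\|^2 .
\]
Equality holds when the nonzero singular values of $\X$ coincide, and such an $\X$ can be chosen with $\X\teacher\ne\mathbf 0$. By invariance we may work in a basis in which $\mP=\diag(\I_d,\mathbf 0)$. The last factor becomes $\|\A^\top(\I-\A)\x\|^2$, where $\x\in\R^d$ and $\|\x\|=\|\X^+\X\teacher\|$. Conjugating $\mO$ by $\diag(\U,\I_q)$ shows that
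\begin{equation}
\label{eq:block-invariance}
\U^\top\A\U\ \text{ has the law of }\ \A\qquad\text{for every }\U\in O(d).
\end{equation}
Hence $\E\|\A^\top(\I-\A)\x\|^2$ is the same for all unit vectors $\x$. Averaging over a basis, we get
$\Phi=\frac1d\E\|\A^\top(\I-\A)\|_F^2$.

\medskip\noindent\textbf{The exact expression.}
We have $\A^\top(\I-\A)=(\A^\top-\I)+\N$ and $\|\A^\top-\I\|_F^2=2d-2\tr\A-\tr\N$. Also, every diagonal entry of $\mO$ has the law of $a$. Therefore
\[
\Phi=2-2\,\E a+\tfrac1d\,\E\big[-3\tr\N+2\tr(\A\N)+\tr(\N^2)\big].
\]
By Lemmas~\ref{lem:traces} and~\ref{lem:moments}, this is Eq.~\eqref{eq:exact}, term by term.

\medskip\noindent\textbf{The asymptotic expression.}
As $(d+2)(q+2)=(d-1)(q-1)+3(p+1)$, Eq.~\eqref{eq:exact} can be written as
\begin{equation}
\label{eq:regrouped}
\Phi=2\alpha+q\,b+q(d-1)\big(2c_3+(q-1)c_4\big),
\end{equation}
where $b\triangleq-3s_2+2s_3+(p+1)s_4$ and $c_j\triangleq(s_j-t_j)/3$. Put $\kappa=k/p=1-\alpha$. Each of $ps_2$, $ps_3$, $pt_3$, $p^2s_4$, $p^2t_4$ is a smooth function of $(\kappa,1/p)$ on $[0,1]\times[0,\frac14]$, so its Taylor expansion in $1/p$ has a uniform remainder. We find $ps_2=1-\kappa^2+\bigO(1/p)$ and, up to $\bigO(1/p^2)$,
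\begin{align*}
ps_3&\approx\kappa-\kappa^3+\tfrac{-2\kappa-3\kappa^2+5\kappa^3}{p},&
p^2s_4&\approx(1-\kappa^2)^2+\tfrac{-2-2\kappa+10\kappa^2+6\kappa^3-12\kappa^4}{p},\\
pt_3&\approx\kappa-\kappa^3+\tfrac{\kappa-\kappa^3}{p},&
p^2t_4&\approx(1-\kappa^2)^2+\tfrac{1-2\kappa-2\kappa^2+3\kappa^4}{p}.
\end{align*}
Thus, up to $\bigO(1/p)$,
\begin{alignat*}{2}
pb&\approx(1-\kappa^2)(-2+2\kappa-\kappa^2)&&=\alpha(\alpha^3-2\alpha^2+\alpha-2),\\
2p^2c_3&\approx-2\kappa-2\kappa^2+4\kappa^3&&=\alpha(-4\alpha^2+10\alpha-6),\\
p^3c_4&\approx-1+4\kappa^2+2\kappa^3-5\kappa^4&&=\alpha(-5\alpha^3+18\alpha^2-20\alpha+6).
\end{alignat*}
These three quantities are bounded, so Eq.~\eqref{eq:regrouped} gives
\[
\Phi=2\alpha+\beta\,(pb+2p^2c_3)+\beta^2(p^3c_4-2p^2c_3)-\beta^3p^3c_4+\bigO(1/p),
\]
which is Eq.~\eqref{eq:asymptotic}.
\end{proof}

\subsection{Deriving $\E\tr\N$, $\E\tr(\A\N)$ and $\E\tr(\N^2)$}

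\begin{lemma}
\label{lem:traces}
Let $p\ge4$, $1\le d\le p$, and let $\mO\in O(p)$ be any invariant random matrix. Then
\begin{align*}
\tfrac1d\E\tr\N&=q\,\frac{\E[1-a^2]}{p-1},\\
\tfrac1d\E\tr(\A\N)&=\frac q3\left((d+2)\frac{\E[a(1-a^2)]}{p-1}-(d-1)\frac{\E[a(1-\Delta)]}{p-2}\right),\\
\tfrac1d\E\tr(\N^2)&=\frac q3\left((d+2)(q+2)\frac{\E[(1-a^2)^2]}{(p-1)(p+1)}-(d-1)(q-1)\frac{\E\det(\I_2-\B^\top\B)}{(p-2)(p-3)}\right).
\end{align*}
\end{lemma}

\begin{proof}
The columns of $\mO$ are orthonormal, so $N_{ij}=\sum_{r>d}O_{ri}O_{rj}$, a sum of $q$ terms.

\medskip\noindent\textbf{One column.}
Conjugating by $\diag(1,\U)$ with $\U\in O(p-1)$ shows that, given $a$, the rest of the first column of $\mO$ is uniform on the sphere of radius $\sqrt{1-a^2}$ in $\R^{p-1}$. By Eq.~\eqref{eq:sphere},
\begin{equation}
\label{eq:one-column}
\E N_{11}=\frac{q\,\E[1-a^2]}{p-1},\qquad
\E[A_{11}N_{11}]=\frac{q\,\E[a(1-a^2)]}{p-1},\qquad
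\E N_{11}^2=\frac{q(q+2)\,\E[(1-a^2)^2]}{(p-1)(p+1)}.
\end{equation}
Since $\E\tr\N=d\,\E N_{11}$, this proves the first identity, and it proves all three when $d=1$. From now on $d\ge2$.

\medskip\noindent\textbf{Polarization.}
Let $\mS$ be either $\A$ or $\N$. By Eq.~\eqref{eq:block-invariance},
\[
\E\big[(\x^\top\mS\x)(\x^\top\N\x)\big]=\|\x\|^4\,\E[S_{11}N_{11}]\qquad\text{for all }\x\in\R^d .
\]
Compare the coefficients of $x_1^2x_2^2$. As $\N$ is symmetric and the indices $1,2$ may be swapped, we obtain $\E[S_{11}N_{22}]+2\,\E[S_{12}N_{12}]=\E[S_{11}N_{11}]$. Hence
\begin{equation}
\label{eq:polarization}
\begin{split}
\tfrac1d\E\tr(\mS\N)&=\E[S_{11}N_{11}]+(d-1)\,\E[S_{12}N_{12}]\\
&=\frac{d+2}3\,\E[S_{11}N_{11}]-\frac{d-1}3\,\E[S_{11}N_{22}-S_{12}N_{12}].
\end{split}
\end{equation}

\medskip\noindent\textbf{Two columns.}
For the two choices of $\mS$, the last bracket equals
\[
\sum_{r>d}\big(O_{11}O_{r2}^2-O_{12}O_{r1}O_{r2}\big)
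\qquad\text{and}\qquad
\sum_{d<r<r'}\big(O_{r1}O_{r'2}-O_{r2}O_{r'1}\big)^2,
\]
the latter by Lagrange's identity. Permuting the coordinates $3,\dots,p$ shows that the mean of a summand does not depend on $r$ or $r'$. So the two means depend on $d$ only through the numbers of summands, $q$ and $\binom q2$, and can be read off from the case $d=2$. In that case $\A=\B$ and $\N=\I_2-\B^\top\B$. The second bracket is then $\det(\I_2-\B^\top\B)$, and the first is
\[
a\,(1-B_{12}^2-B_{22}^2)+B_{12}\,(aB_{12}+B_{21}B_{22})=a-B_{22}\Delta .
\]
Swapping the indices $1,2$ gives $\E[B_{22}\Delta]=\E[a\Delta]$. Therefore, for every $d\ge2$,
\[
\E[A_{11}N_{22}-A_{12}N_{12}]=\frac{q\,\E[a(1-\Delta)]}{p-2},\qquad
\E[N_{11}N_{22}-N_{12}^2]=\frac{q(q-1)\,\E\det(\I_2-\B^\top\B)}{(p-2)(p-3)} .
\]
Substituting these and Eq.~\eqref{eq:one-column} into Eq.~\eqref{eq:polarization} completes the proof.
\end{proof}

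\subsection{Deriving the Moments of $a$ and $\Delta$}

\begin{lemma}
\label{lem:moments}
Let $p\ge4$, $2\le m\le p$, and let $\mO$ be as in Eq.~\eqref{eq:model}. Then $\E a=k/p$, and
\begin{gather*}
\frac{\E[1-a^2]}{p-1}=s_2,\qquad
\frac{\E[a(1-a^2)]}{p-1}=s_3,\qquad
\frac{\E[a(1-\Delta)]}{p-2}=t_3,\\
\frac{\E[(1-a^2)^2]}{(p-1)(p+1)}=s_4,\qquad
\frac{\E\det(\I_2-\B^\top\B)}{(p-2)(p-3)}=t_4 .
\end{gather*}
\end{lemma}

\begin{proof}
For a random $2\times2$ matrix $\mS$, write $\mu_{ij}(\mS)\triangleq\E[S_{11}^i(\det\mS)^j]$.

\medskip\noindent\textbf{Passing to Gaussian vectors.}
Let $\G\in\R^{\ell\times2}$, $\ell\ge2$, have independent standard Gaussian entries. Gram--Schmidt gives $\G=\V\T$, where $\V$ has orthonormal columns and $\T$ is upper triangular. Given the first column of $\G$, the component of the second column orthogonal to it is standard Gaussian in dimension $\ell-1$. Splitting this component and the first column into length and direction, we see that $\V$ is uniform and that $\V$, $T_{11}^2\sim\chi^2_\ell$ and $T_{22}^2\sim\chi^2_{\ell-1}$ are independent. The map $\mS\mapsto\T^\top\mS\T$ multiplies $S_{11}$ by $T_{11}^2$ and $\det\mS$ by $T_{11}^2T_{22}^2$. So, for any random $\mR\in O(\ell)$ independent of $\G$,
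\begin{equation}
\label{eq:gaussian}
\mu_{ij}(\G^\top\mR\G)=[\ell]_{i+j}\,[\ell-1]_j\;\mu_{ij}(\V^\top\mR\V).
\end{equation}

Take $\ell=p$ and $\mR=\diag(\Q_m,\I_k)$, so that $\V^\top\mR\V$ has the law of $\B$. If $\mH$ and $\K$ are the first $m$ and the last $k$ rows of $\G$, then
\begin{equation}
\label{eq:split}
[p]_{i+j}\,[p-1]_j\;\E[a^i\Delta^j]=\mu_{ij}(\W+\Z),
\qquad \W\triangleq\K^\top\K,\quad \Z\triangleq\mH^\top\Q_m\mH .
\end{equation}
The matrices $\W$ and $\Z$ are independent, and $-\Z$ has the law of $\Z$.

\medskip\noindent\textbf{The two summands.}
Eq.~\eqref{eq:gaussian} with $\mR=\I_k$ gives $\mu_{ij}(\W)=[k]_{i+j}[k-1]_j$. This also holds for $k\le1$, where $\det\W=0$.

With $\mR=\Q_m$, the matrix $\V^\top\mR\V$ is distributed as a $2\times2$ block of $\Q_m$. By Eq.~\eqref{eq:sphere}, an entry of $\Q_m$ has second and fourth moments $1/m$ and $3/[m]_2$. The $\binom m2$ minors of order two in the first two columns have mean zero (negate a column) and equal second moments, and their squares sum to one by Lagrange's identity. Hence Eq.~\eqref{eq:gaussian} gives
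\[
\E Z_{11}^2=m+2,\quad \E Z_{11}^4=3(m+4)(m+6),\quad \E\det\Z=0,\quad \E(\det\Z)^2=2(m+1)(m+2).
\]
Given $\Q_m$, the entries $Z_{11}$ and $Z_{22}$ are independent with mean $\tr\Q_m$. The diagonal entries of $\Q_m$ are uncorrelated (again negate a column), so $\E[Z_{11}Z_{22}]=\E(\tr\Q_m)^2=1$. Thus $\E[Z_{11}\tr\Z]=m+3$ and $\E(\tr\Z)^2=2(m+3)$.

\medskip\noindent\textbf{The cross term.}
We have $\det(\W+\Z)=\det\W+L+\det\Z$, where
\[
L=W_{22}Z_{11}+W_{11}Z_{22}-W_{12}(Z_{12}+Z_{21})=\sum_{r=1}^k\vv_r^\top\Z\vv_r
\]
and the $\vv_r\triangleq(K_{r2},-K_{r1})^\top$ are independent standard Gaussian vectors. Given $\Z$, the summands are independent with mean $\tr\Z$. Given $\vv_r$, the summand $(\mH\vv_r)^\top\Q_m(\mH\vv_r)$ has the law of $\|\vv_r\|^2Z_{11}$, and $\E\|\vv_r\|^4=8$. Therefore
\[
\E[Z_{11}L]=k(m+3),\qquad \E L^2=8k(m+2)+2k(k-1)(m+3).
\]

\medskip\noindent\textbf{The six moments.}
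Expand Eq.~\eqref{eq:split}. The terms of odd degree in $\Z$ have mean zero, and so do $W_{11}\det\Z$ and $\det\W\det\Z$. Collecting the other terms and then substituting $m=p-k$, we get
\begin{equation}
\label{eq:six}
\begin{aligned}
p\,\E a&=k,\\
[p]_2\,\E a^2&=[k]_2+(m+2)=(p+2)+k(k+1),\\
[p]_3\,\E a^3&=[k]_3+3k(m+2)=3(p+4)k+k(k+1)(k+2),\\
[p]_4\,\E a^4&=[k]_4+6[k]_2(m+2)+3(m+4)(m+6)\\
&=3(p+4)(p+6)+6(p+6)k(k+1)+k(k+1)(k+2)(k+3),\\
[p]_2(p-1)\,\E[a\Delta]&=[k]_2(k-1)+k(m+3)=(p+2)k+k(k^2-1),\\
[p]_2[p-1]_2\,\E\Delta^2&=[k]_2[k-1]_2+8k(m+2)+2k(k-1)(m+3)+2(m+1)(m+2)\\
&=2(p+1)(p+2)+2(p+1)k(k+1)+k^2(k^2-1).
\end{aligned}
\end{equation}
Finally, $\det(\I_2-\B^\top\B)=1-\|\B\|_F^2+\Delta^2$. The $p-1$ off-diagonal entries of a column of $\mO$ have equal second moments, so $\E\|\B\|_F^2=2\,\E a^2+\frac{2}{p-1}\E[1-a^2]$. Eq.~\eqref{eq:six} now yields
\begin{align*}
\E[1-a^2]&=\frac{p-1}{p}-\frac{k(k+1)}{[p]_2},\\
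\E[a(1-a^2)]&=\frac{(p-1)k}{[p]_2}-\frac{k(k+1)(k+2)}{[p]_3},\\
\E[a(1-\Delta)]&=\frac{(p-2)k}{p(p-1)}-\frac{k(k^2-1)}{[p]_2(p-1)},\\
\E[(1-a^2)^2]&=\frac{(p-1)(p+1)}{[p]_2}-\frac{2(p+1)k(k+1)}{[p]_3}+\frac{k(k+1)(k+2)(k+3)}{[p]_4},\\
\E\det(\I_2-\B^\top\B)&=\frac{(p-2)(p-3)}{p(p-1)}-\frac{2(p-3)k(k+1)}{[p]_2(p-1)}+\frac{k^2(k^2-1)}{[p]_2[p-1]_2}.
\end{align*}
Dividing by the denominators in the statement gives $s_2$, $s_3$, $t_3$, $s_4$ and $t_4$.
\end{proof}

\section{Recovering the Expanded Expression}
\label{app:match}

This appendix is not needed for the proof. It serves to compare Eq.~\eqref{eq:exact} with the exact expression in Appendix~C of \citet{goldfarb2024joint}, which is a cubic in $d$ over the common denominator
\[
D=(p-3)(p-2)(p-1)p(p+1)(p+2)(p+4)(p+6).
\]
Setting $q=p-d$ in Eq.~\eqref{eq:regrouped} gives
\[
\Phi=\big(2\alpha+pb-2pc_3-p(p-1)c_4\big)+\big(2(p+1)c_3+(p^2+p-1)c_4-b\big)\,d-2(c_3+pc_4)\,d^2+c_4\,d^3,
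\]
and setting $k=p-m$ gives
\begin{align*}
Db&=(p-3)(p-2)(p+1)\big(m^4-(2p-6)m^3+(p^2-8p+35)m^2\\
&\hspace{4.2cm}-(2p^3+21p^2+110p-6)m+2p^2-28p+120\big),\\
Dc_3&=(p-3)(p+1)(p+6)(p-m)\big(2m^2-(3p+2)m-p+8\big),\\
Dc_4&=-(5p+6)m^4+(18p^2+34p-12)m^3-(20p^3+46p^2+39p+42)m^2\\
&\quad+(6p^4+10p^3+96p^2+154p+60)m+2(p+1)(p^3-16p^2-72).
\end{align*}
Multiplying out reproduces their coefficients of $1$, $d$, $d^2$ and $d^3$. (In their display, the equality sign before the second fraction should be read as a continuation of the sum.)

\end{document}
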